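# Continuous reduced forms in price competition: sharp thresholds for log-concave and probit tastes

Claude

*Autonomous unpublished manuscript*

**Summary** Estimators for non-separable models often require the outcome to be a continuous function of the regressors and the latent variables. Komunjer and Santos (2010) derive such a representation for a Bertrand duopoly with no outside good. We determine how far it extends when single-product firms with constant marginal costs face consumers with a common price coefficient and log-concave tastes. Counting any outside good among the $J$ alternatives, we show that: (a) if $J=3$ and taste differences are non-degenerate normal, the pure-strategy equilibrium is unique for every covariance matrix; (b) if $J\geqslant4$, the probit model, and the logit model with one normal random coefficient, can have at least $3^{\lfloor J/3\rfloor}$ equilibria; and (c) if $J=3$ and tastes are merely log-concave, the number of equilibria is unbounded. Indeed, every non-empty compact subset of the line is, up to translation, the set of one firm's equilibrium prices in a duopoly with an outside good and valuations uniform on a convex set. For smooth demand and tastes with full support, a continuous reduced form is therefore guaranteed by log-concavity exactly when $J=2$, and by normality exactly when $J\leqslant3$.

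**Keywords:** *Bertrand competition*, *Log-concavity*, *Multinomial probit*, *Multiple equilibria*, *Non-separable models*.

## 1. INTRODUCTION

Non-separable models of the form $Y=m(X,U)$ are often motivated as reduced forms of economic equilibria. Komunjer and Santos (2010) propose a minimum distance from independence estimator for such models, with $m$ smooth and increasing in a scalar $U$. Their economic application is a two-product version of the pricing model of Berry et al. (1995). Under an increasing hazard rate condition, their Lemma E.1 shows that the equilibrium is unique and that quality is only partly passed through to prices. Their Lemma 5.1 deduces the required representation. Applied work almost always has a third alternative, if only an outside good, and tastes that are correlated across products. It is natural to ask whether the two lemmas survive in that setting under joint log-concavity, the usual multivariate counterpart of the hazard rate condition.

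In this paper, we locate the point at which they stop. We retain single-product firms, constant marginal costs and a common price coefficient. Table 1 reports how many pure-strategy equilibria can occur when demand is smooth and tastes have full support. Each entry holds both when all $J$ alternatives are sold by firms and when one is an outside good.

**Table 1.** Largest number of equilibria.

| Tastes | $J=2$ | $J=3$ | $J\geqslant4$ |
|---|---|---|---|
| Normal | 1 (known) | 1 | at least $3^{\lfloor J/3\rfloor}$ |
| Log-concave | 1 (known) | no finite bound | at least $3^{\lfloor J/3\rfloor}$ |

Wherever uniqueness fails, no equilibrium selection is continuous in the latent variables. If bounded supports are allowed, the failure is already complete once an outside good is added to the duopoly: up to translation, the set of one firm's equilibrium prices can be any non-empty compact set.

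Our analysis rests on writing the equilibrium conditions as

$$\delta_j+r_j(\delta)=v_j, \tag{1.1}$$

where $\delta$ is the vector of mean utilities, $r_j$ is the markup of firm $j$ in utility units and $v_j$ is its quality net of cost. Log-concavity signs the diagonal entries of the Jacobian of $r$, which suffices when $J=2$. When $J=3$, the principal minors of order two also matter. We sign them for normal tastes by using the convexity of the normal hazard rate. For other tastes, we show that the markup of a large firm can amplify small features of the taste density enough to dictate the shape of the equilibrium set.

The closest earlier work is Caplin and Nalebuff (1991). They establish existence under a concavity condition that includes log-concavity, and uniqueness in special cases such as duopoly and logit demand. Further uniqueness results are based on strategic complementarity and diagonal dominance (Milgrom and Roberts, 1990, Mizuno, 2003), on independent valuations (Quint, 2014), on an aggregative structure (Nocke and Schutz, 2018), or on bounds for market shares in finite mixtures of logits (Aksoy-Pierson et al., 2013). Prices in the correlated trinomial probit model need not be strategic complements, so a different argument is needed there. Cumbul and Virág (2014) find infinitely many equilibria under linear demand when some firms are inactive. In our examples all firms are active and demand is differentiable at the equilibria we construct. Counting equilibria by their indices goes back to Dierker (1972). The question of which compact sets are equilibrium sets is borrowed from Mas-Colell (1977), who studied exchange economies.

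Section 2 introduces the model and relates uniqueness to the existence of a reduced form. Section 3 treats the trinomial probit model, and Section 4 gives the lower bounds on the number of equilibria. Section 5 studies the duopoly with an outside good and draws the consequences for estimation. Section 6 concludes. All proofs are in the Appendices.

## 2. THE MODEL AND ITS REDUCED FORM

A consumer chooses one of $J\geqslant2$ alternatives, with utilities

$$u_j=-ap_j+b'x_j+\xi_j+\varepsilon_j,\qquad a>0. \tag{2.1}$$

Here $p_j$ is the price, $x_j$ and $\xi_j$ are observed and latent characteristics, and $\varepsilon=(\varepsilon_1,\ldots,\varepsilon_J)$ varies across consumers. Each alternative $j<J$ is sold by a separate firm with constant marginal cost $c_j$. Alternative $J$ is either sold by one more firm, or is an outside good whose price is fixed at $c_J$. We set $\kappa_j=1$ for firms and $\kappa_J=0$ for an outside good. Unless stated otherwise, our results cover both cases. Firms set prices simultaneously, and an equilibrium is a Nash equilibrium in pure strategies.

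Let $v_j\equiv b'x_j+\xi_j-ac_j$, so that the mean utility is $\delta_j\equiv v_j-a(p_j-c_j)$. Market shares are

$$s_j(\delta)\equiv P(\delta_j+\varepsilon_j\geqslant\delta_k+\varepsilon_k\text{ for all }k).$$

**ASSUMPTION 2.1.** *(a) The vector $(\varepsilon_j-\varepsilon_J)_{j<J}$ has a positive log-concave density on $\mathbb R^{J-1}$; (b) each $s_j$ is twice continuously differentiable.*

Assumption 2.1(a) makes the first-order conditions sufficient for profit maximization. Thus none of the multiplicity below comes from stationary points that fail to be best replies. Define

$$r_j(\delta)\equiv\frac{s_j(\delta)}{\partial_js_j(\delta)},\qquad \Phi_j(\delta)\equiv\delta_j+\kappa_jr_j(\delta). \tag{2.2}$$

We call $v$ regular if the Jacobian $\mathrm D\Phi$ is non-singular at every solution of $\Phi(\delta)=v$.

**LEMMA 2.1.** *Let Assumption 2.1 hold. Then: (a) the equilibria at $v$ correspond one-to-one to the solutions of $\Phi(\delta)=v$, and $\partial_jr_j\geqslant0$; (b) $\Phi$ is proper and onto, and almost every $v$ is regular; (c) near a regular $v$ the number of equilibria is finite and constant, and*

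$$\sum_{\delta:\,\Phi(\delta)=v}\operatorname{sign}\det\mathrm D\Phi(\delta)=1. \tag{2.3}$$

In particular, the number of equilibria at a regular $v$ is odd. When $J=2$ we have $\det\mathrm D\Phi=1+\partial_1r_1+\kappa_2\partial_2r_2\geqslant1$, and (2.3) gives the known uniqueness result.

The econometrician's outcome is $Y\equiv(\delta_j-\delta_J)_{j<J}$, which is recovered from market shares by inversion (Berry, 1994). For $J=2$ it is the dependent variable of Komunjer and Santos (2010). Since $r$ depends on $\delta$ only through $Y$, the equations $\delta_j=v_j-\kappa_jr_j$ show that selecting an equilibrium $Y$ continuously is the same as selecting $\delta$ continuously. We therefore define a *continuous reduced form* as a continuous map $\delta^*:\mathbb R^J\to\mathbb R^J$ with $\Phi(\delta^*(v))=v$ for all $v$.

**LEMMA 2.2.** *Under Assumption 2.1, a continuous reduced form exists if and only if the equilibrium is unique for every $v$.*

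Multiplicity therefore cannot be repaired by a well-chosen selection rule.

## 3. UNIQUENESS IN THE TRINOMIAL PROBIT MODEL

We first consider the probit specification of Hausman and Wise (1978), with unrestricted correlations.

**ASSUMPTION 3.1.** *The vector $(\varepsilon_j-\varepsilon_J)_{j<J}$ is normal with a non-singular covariance matrix.*

Assumption 3.1 implies Assumption 2.1. It does not imply that $\partial_kr_j\leqslant0$ for $k\neq j$, as we show at the end of Appendix C. The supermodularity argument used for two alternatives is thus unavailable. The following weaker property does hold.

**LEMMA 3.1.** *Let $J=3$ and let Assumption 3.1 hold. Then at every $\delta$, and for all $j\neq k$,*

$$\partial_jr_j>0\qquad\text{and}\qquad\partial_jr_j\,\partial_kr_k\geqslant\partial_kr_j\,\partial_jr_k .$$

Lemma 3.1 says that the feedback between any two markups never exceeds the product of their own effects. This is enough to recover both uniqueness and incomplete pass-through.

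**THEOREM 3.1.** *Let $J=3$ and let Assumption 3.1 hold. Then $\det\mathrm D\Phi\geqslant1$ everywhere. The equilibrium is unique for every $v$ and is continuously differentiable in $v$. Moreover, for every firm $j$,*

$$0<\frac{\partial p_j}{\partial\xi_j}<\frac1a .$$

## 4. LOWER BOUNDS ON THE NUMBER OF EQUILIBRIA

We now show that Theorem 3.1 needs both normality and $J=3$. It suffices to add a single random coefficient to i.i.d. errors.

**ASSUMPTION 4.1.** *(a) $\varepsilon_j=z_j\nu+e_j$, where $z\in\mathbb R^J$ is fixed and the scalar $\nu$ has a log-concave density $q$; (b) $e_1,\ldots,e_J$ are i.i.d. and independent of $\nu$, with a positive log-concave density $g$ whose derivative is bounded and continuous.*

Assumption 4.1 implies Assumption 2.1. A Gumbel density $g$ gives the random coefficients logit model, while normal $g$ and $q$ give a probit model.

Our basic construction has three alternatives. Firm 1 serves almost the whole market at a high markup, and alternative 2 is a slightly closer substitute for its product than alternative 3. When firm 1 raises its price, alternative 2 becomes more expensive relative to alternative 3. More of firm 1's marginal consumers then have the distant substitute as their second choice, which makes its demand less elastic. The next lemma reduces this feedback to a scalar equation.

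**LEMMA 4.1.** *Let $J=3$ and let $g$ satisfy Assumption 4.1(b). There is a constant $\gamma>0$, depending only on $g$ and $\kappa_3$, with the following property. Let $\psi_n$ be uniformly bounded log-concave functions that vanish on $(-\infty,0)$ and satisfy*

$$n^{-5}\int\psi_n\to1,\qquad n^4[1-\psi_n(n\tau)]\to V(\tau), \tag{4.1}$$

*where $V$ is continuous and the second limit is uniform on bounded subsets of $[0,\infty)$. Suppose that*

$$V(\tau)-2\tau-\gamma/\tau \tag{4.2}$$

*takes a common value at $N$ points of $(0,\infty)$, near each of which it has a continuous non-zero derivative. Then for all large $n$, the model with $z=(1,n^{-3},0)$ and $q\propto\psi_n$ has at least $N$ equilibria at some regular $v$.*

Log-concavity forces $V$ to be convex. However, (4.2) is a difference of two convex functions, and so it may oscillate as often as we wish.

**THEOREM 4.1.** *Let $J=3$, let $g$ satisfy Assumption 4.1(b) and let $N\geqslant1$. There are a vector $z$ and a log-concave density $q$, compactly supported and symmetric about its midpoint, for which the model has at least $N$ equilibria at every $v$ in a non-empty open set.*

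Lemma 4.1 uses a coefficient whose density jumps at an endpoint, which a normal density does not do. With more alternatives, the jump can be supplied by competitors that capture all consumers beyond a threshold. Several copies of the construction can then be placed side by side, for a distribution of $\nu$ that is fixed in advance.

**THEOREM 4.2.** *Let $J\geqslant4$, let $g$ satisfy Assumption 4.1(b) and let $q$ be any positive, continuously differentiable, log-concave density on $\mathbb R$. There is a vector $z$ for which the model has at least $3^{\lfloor J/3\rfloor}$ equilibria at every $v$ in a non-empty open set.*

Taking $g$ and $q$ normal in Theorem 4.2, and using Lemma 2.2 and Theorems 3.1 and 4.1, we obtain the two thresholds.

**COROLLARY 4.1.** *A continuous reduced form exists: (a) for every taste distribution satisfying Assumption 2.1 if and only if $J=2$; (b) for every taste distribution satisfying Assumption 3.1 if and only if $J\leqslant3$.*

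## 5. THE DUOPOLY WITH AN OUTSIDE GOOD

### 5.1. *A numerical example*

In this subsection and the next, $a=1$, costs are zero and prices are non-negative. A consumer with valuations $(\theta_1,\theta_2)$ chooses the largest of $\theta_1-p_1$, $\theta_2-p_2$ and $0$. Valuations are uniform on a compact convex set. This distribution lacks full support, but it is log-concave, so first-order conditions remain sufficient for a firm with positive sales.

The feedback described in Section 4 can be checked by hand. Let $(\nu,\zeta)$ be uniform on $[0,33227]\times[0,1230]$, and let

$$\theta_1=67446+3\nu-\zeta,\qquad\theta_2=1275+\nu-\zeta .$$

Write $\delta_1=67446-p_1$ and $\delta_2=1275-p_2$. The consumer who is indifferent among all three alternatives has $\nu^*=(\delta_2-\delta_1)/2$ and $\zeta^*=\delta_2+\nu^*$. Near the prices in Table 2, the areas served by the firms and their derivatives are

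$$S_1=1230(33227-\nu^*)-\frac{(1230-\zeta^*)^2}{6},\qquad\partial_1S_1=615-\frac{1230-\zeta^*}{6},$$

$$S_2=\nu^*\Big(\delta_2+\frac{\nu^*}{2}\Big),\qquad\partial_2S_2=\nu^*+\frac{\zeta^*}{2}.$$

Both rows of Table 2 satisfy $S_j=p_j\,\partial_jS_j$ exactly, so both are equilibria.

**Table 2.** Two equilibria of the same market.

| $p_1$ | $p_2$ | $\nu^*$ | $\zeta^*$ | $S_1$ | $\partial_1S_1$ | $S_2$ | $\partial_2S_2$ |
|---|---|---|---|---|---|---|---|
| 66426 | 119 | 68 | 1224 | 40785564 | 614 | 80920 | 680 |
| 66696 | 225 | 150 | 1200 | 40684560 | 610 | 168750 | 750 |

### 5.2. *The possible equilibrium sets*

Once the support is allowed a curved side, the entire equilibrium set can be prescribed.

**THEOREM 5.1.** *Let $\mathcal K\subset\mathbb R$ be non-empty and compact. There is a compact convex set in $\mathbb R^2$ with non-empty interior such that, when valuations are uniform on it, the set of equilibrium prices of firm 1 is a translate of $\mathcal K$. Each of these prices belongs to exactly one equilibrium. At every equilibrium, both firms have positive sales and demand is differentiable.*

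The equilibrium set may thus have any finite size, or be an interval, or be a Cantor set.

### 5.3. *Consequences for estimation*

We return to Assumption 2.1, with $J=3$ and $\kappa_3=0$. Hold $(v_2,v_3)$ fixed, and let $v_1=b'X+\xi$ vary across markets. Suppose that $\xi$ is independent of $X$ and has a continuous, strictly increasing cdf $F_\xi$ on $\mathbb R$. Then $U\equiv F_\xi(\xi)$ is uniform on $(0,1)$. We take $\delta_1-\delta_3$ as the scalar outcome, and let $m(x,u)$ be any function that selects one of its equilibrium values when $(X,U)=(x,u)$.

**THEOREM 5.2.** *In this setting: (a) under Assumption 3.1, $m$ is unique, continuous and strictly increasing in $u$; (b) if there are multiple equilibria at some regular $v$ with the given $(v_2,v_3)$, then there is $\epsilon>0$ such that, for every selection $m$, every $x$ and every continuous function $\hat m$ on $(0,1)$,*

$$\sup_{u\in(0,1)}|\hat m(u)-m(x,u)|\geqslant\epsilon .$$

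Theorem 4.1 supplies logit markets to which part (b) applies. In them, no estimator that is continuous in $u$ can be consistent for $m$ in the supremum norm, which is the norm used for consistency by Komunjer and Santos (2010). Their theorems are not contradicted, because such markets violate their model. The inverse relation $v=\Phi(\delta)$ holds whichever equilibrium is played. Criteria built on structural residuals, as in Manski (1983) and Brown and Wegkamp (2002), therefore do not face this particular obstacle.

## 6. CONCLUSION

For single-product firms with constant marginal costs and a common price coefficient, log-concave tastes guarantee a continuous reduced form only with two alternatives. Normal tastes extend the guarantee to three alternatives and no further. Our examples involve very unequal markups, and they do not indicate how often multiplicity occurs at estimated parameters. We do not know whether the bound $3^{\lfloor J/3\rfloor}$ has the right order of growth for probit demand. We also leave open whether the equilibrium is unique with three alternatives, logit errors and normal random coefficients.

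## APPENDIX A: NOTATION AND DEFINITIONS

We write $\partial_j$ for $\partial/\partial\delta_j$ and $\mathbf 1$ for the vector of ones. The letters $c$ and $C$, without subscripts, denote positive constants. Symbols introduced in an appendix are local to it. A continuous map is proper if preimages of compact sets are compact. Note that

$$r(\delta+t\mathbf 1)=r(\delta),\qquad\Phi(\delta+t\mathbf 1)=\Phi(\delta)+t\mathbf 1. \tag{A.1}$$

We use the following standard results.

**(F1)** Integrating some of the variables out of a log-concave function leaves a log-concave function (Prékopa, 1973). Hence surjective linear maps preserve log-concavity of densities, and a log-concave density on $\mathbb R$ has a log-concave cdf. Such a density is also bounded by $Ce^{-c|x|}$.

**(F2)** The hazard rate of the standard normal distribution is convex and has a positive derivative (Sampford, 1953).

The remaining facts are Sard's lemma and properties of the Brouwer degree for maps from $\mathbb R^d$ to $\mathbb R^d$ (Deimling, 1985, Chapter 1).

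**(F3)** Almost every value of a $C^1$ map is regular. If the map is joined to the identity by a proper homotopy, then it is onto, and the signs of its Jacobian determinant sum to one over the preimage of any regular value.

**(F4)** A continuous injective map is open.

**(F5)** Let $\Psi$ be $C^1$ near $N$ distinct points, at which it has non-singular Jacobians and a common value $w$. Let continuous maps $\Psi_n$ converge to $\Psi$ uniformly near these points. Then $w$ has a neighbourhood in which, for all large $n$, every point has at least $N$ preimages under $\Psi_n$.

## APPENDIX B: PROOFS FOR SECTION 2

**Proof of Lemma 2.1:** The share $s_j$ is the integral of a log-concave density times the indicator of a set that is jointly convex in tastes and $\delta$. It is therefore log-concave by (F1). By full support, it is positive and strictly increasing in $\delta_j$. Hence $\partial_j\log s_j$ is positive and non-increasing in $\delta_j$. It follows that $r_j$ is positive and $C^1$, with $\partial_jr_j\geqslant0$.

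Any price above cost yields a positive profit, so a best reply has $p_j>c_j$. On that range, $\log(p_j-c_j)+\log s_j$ is strictly concave in $p_j$. Its derivative vanishes exactly when $a(p_j-c_j)=r_j(\delta)$, that is, when $\Phi_j(\delta)=v_j$. For an outside good, the same equation says that $\delta_J=v_J$. This proves (a).

Next let $\Phi^t_j(\delta)=\delta_j+t\kappa_jr_j(\delta)$ for $t\in[0,1]$. Given $\delta$, let $j$ and $k$ index its largest and smallest coordinates, and put $R=\delta_j-\delta_k$. By (F1),

$$s_k(\delta)\leqslant P(\varepsilon_k-\varepsilon_j\geqslant R)\leqslant Ce^{-cR}.$$

Raising $\delta_k$ by $R$ makes it a largest coordinate, and so raises $s_k$ to at least $s_k(0)$. Concavity of $\log s_k$ then gives

$$R\,\partial_k\log s_k(\delta)\geqslant\log s_k(0)-\log C+cR .$$

For large $R$ we thus have $r_k(\delta)\leqslant2/c$, and $\Phi^t_j(\delta)-\Phi^t_k(\delta)\geqslant R-2/c$.

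Consequently, a bound on $\Phi^t(\delta)$ bounds $R$, uniformly in $t$. By (A.1) and continuity it then bounds $r(\delta)$, and hence $\delta$. The homotopy is proper, and (F3) yields (b) and (2.3). Properness and the Inverse Function Theorem show that the number of solutions is finite and constant near a regular value. □

**Proof of Lemma 2.2:** If the equilibrium is always unique, then $\Phi$ is a continuous bijection, and its inverse is continuous by (F4). Conversely, a continuous reduced form $\delta^*$ is injective, so its image is open by (F4). The image equals $\{\delta:\delta^*(\Phi(\delta))=\delta\}$, which is closed. It is therefore all of $\mathbb R^J$, and $\Phi$ is injective. □

## APPENDIX C: PROOFS FOR SECTION 3

In this appendix, $(X,Y)$ is a normal vector with mean $\mu=(\mu_x,\mu_y)$, identity covariance matrix and density $\varphi$. For $k\in\mathbb R$, consider the wedge $\mathcal W(k)=\{(x,y):x\leqslant0,\ y\geqslant kx\}$ and define

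$$s=\int_{\mathcal W(k)}\varphi,\qquad w=\int_0^\infty\varphi(0,y)\,dy,\qquad I=\int_{-\infty}^0\varphi(x,kx)\,dx .$$

Let $\bar c$, $\bar c_0$ and $\bar c_1$ be the centres of mass of $\varphi$ on the wedge, on its vertical edge and on its other edge. Define the vectors

$$P=w(\bar c-\bar c_0),\qquad Q=I(\bar c-\bar c_1).$$

Finally, let $M(t)=E[Y\mid Y\geqslant t]$ and $\lambda=M'(0)$. Since $M(t)-\mu_y$ is the standard normal hazard rate at $t-\mu_y$, (F2) shows that $M$ is convex and strictly increasing, with $\lambda>0$.

**LEMMA C.1.** *(a) $P_x<0$, while $P_y$ and $Q_x$ have the sign of $-k$ and vanish if $k=0$; (b) $P_y\geqslant\lambda kP_x$; (c) $P_y+kQ_y=-Q_x$ and $Q_y>0$; (d) the Hessian of $\log s$ in $\mu$ is negative definite.*

**Proof:** Let $\bar E$ denote expectation conditional on the wedge. Then $\bar c=(\bar EX,\bar EM(kX))$ and $\bar c_0=(0,M(0))$. This gives the signs of $P_x$ and $P_y$. The tangent inequality $M(kX)\geqslant M(0)+\lambda kX$ gives (b).

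The density of $x$ on the non-vertical edge, divided by its density on the wedge, is proportional to the normal hazard rate at $kx-\mu_y$. This ratio is strictly increasing, constant or strictly decreasing as $k$ is positive, zero or negative. The sign of $Q_x$ follows, which completes (a).

Direct differentiation gives $\nabla_\mu s=(-w-kI,\ I)$. Moreover, the gradients of $\log s$, $\log w$ and $\log I$ are $\bar c-\mu$, $\bar c_0-\mu$ and $\bar c_1-\mu$. Hence $\nabla_\mu(w/s)=-P/s$ and $\nabla_\mu(I/s)=-Q/s$, so that

$$s\,\nabla^2_\mu\log s=\begin{pmatrix}P_x+kQ_x&P_y+kQ_y\\-Q_x&-Q_y\end{pmatrix}. \tag{C.1}$$

Symmetry of the Hessian gives the identity in (c). If $k\neq0$, then $Q_y=-(P_y+Q_x)/k>0$ by (a). If $k=0$, then $Q_y=IM(0)>0$. The determinant of (C.1) is $-P_xQ_y+P_yQ_x>0$ and its last diagonal entry is negative, which proves (d). □

**Proof of Lemma 3.1:** It suffices to treat the pair $(1,2)$. Write $u_j=\delta_j+\varepsilon_j$. Let $\varsigma$ be the standard deviation of $u_2-u_1$, and set $X=(u_2-u_1)/\varsigma$. Regressing $u_1-u_3$ on $X$ gives

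$$u_1-u_3=\varrho(Y-k_1X),\qquad u_2-u_3=\varrho(Y-k_2X),$$

where $Y$ is normal, independent of $X$ and of unit variance, $\varrho>0$, and $\Delta\equiv k_1-k_2=\varsigma/\varrho>0$. Only the mean $\mu$ of $(X,Y)$ depends on $\delta$, with

$$\partial_1\mu=-(1,k_2)/\varsigma,\qquad\partial_2\mu=(1,k_1)/\varsigma. \tag{C.2}$$

Alternative 1 is chosen on $\mathcal W(k_1)$. Alternative 2 is chosen on $\{x\geqslant0,\ y\geqslant k_2x\}$, which is the mirror image of $\mathcal W(-k_2)$. Lemma C.1(d) therefore gives $\partial_jr_j=-r_j^2\,\partial_j^2\log s_j>0$ for $j=1,2$.

Let $I_j$, $P^j$ and $Q^j$ be the quantities defined above for the wedge of alternative $j$, where $I_2=\int_0^\infty\varphi(x,k_2x)\,dx$. The two wedges share $w$ and $\lambda$. By reflection, Lemma C.1 shows that $P^2_y$ and $-Q^2_x$ have the sign of $k_2$, and that

$$P^2_x>0,\qquad Q^2_y>0,\qquad P^2_y\geqslant\lambda k_2P^2_x,\qquad P^2_y=Q^2_x+k_2Q^2_y. \tag{C.3}$$

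We have $\nabla_\mu s_1=(-w-k_1I_1,I_1)$ and $\nabla_\mu s_2=(w-k_2I_2,I_2)$. By (C.2), $\varsigma\,\partial_js_j=w+\Delta I_j$ for $j=1,2$. Therefore

$$\nabla_\mu\log r_j=\frac{R^j}{w+\Delta I_j},\qquad R^j\equiv P^j+\Delta Q^j .$$

The matrix with columns $\partial_1\mu$ and $\partial_2\mu$ has determinant $-\Delta/\varsigma^2<0$. Thus $\partial_1r_1\,\partial_2r_2-\partial_2r_1\,\partial_1r_2$ is a positive multiple of

$$D\equiv R^1_yR^2_x-R^1_xR^2_y .$$

We show that $D\geqslant0$ in three cases.

*Case 1: $k_1\geqslant0\geqslant k_2$.* Here $Q^1_x\leqslant0\leqslant Q^2_x$, so $R^1_x<0<R^2_x$. Lemma C.1(c) and (C.3) give

$$R^1_y=-Q^1_x-k_2Q^1_y\geqslant0,\qquad R^2_y=Q^2_x+k_1Q^2_y\geqslant0 .$$

Hence $D\geqslant0$.

*Case 2: $k_1>k_2>0$.* Define the linear forms $L(R)=R_y-\lambda k_2R_x$ and $N(R)=R_x+k_2R_y$. Expanding shows that

$$(1+\lambda k_2^2)D=L(R^1)N(R^2)-N(R^1)L(R^2). \tag{C.4}$$

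We sign the four factors in turn. First, $N(R^1)<0$ by (C.2) and $\partial_1r_1>0$. Second, (C.3) gives $N(R^2)=P^2_x+k_1P^2_y>0$. Third, $L(P^2)\geqslant0$ by (C.3), and $L(Q^2)>0$ because $Q^2_x<0<Q^2_y$. Thus $L(R^2)>0$.

For the last factor, consider the quadratic

$$\pi(t)=\big[P^1+(k_1-t)Q^1\big]\cdot(-\lambda t,\,1).$$

Its leading coefficient is $\lambda Q^1_x<0$, so it is concave. Lemma C.1 gives $\pi(0)=-Q^1_x>0$ and $\pi(k_1)=P^1_y-\lambda k_1P^1_x\geqslant0$. Since $0<k_2<k_1$, we obtain $L(R^1)=\pi(k_2)\geqslant0$. Now (C.4) yields $D\geqslant0$.

*Case 3: $0>k_1>k_2$.* Exchanging the labels 1 and 2 replaces $(k_1,k_2)$ by $(-k_2,-k_1)$, which is Case 2. □

**Proof of Theorem 3.1:** The matrix $\mathrm D\Phi$ is the identity plus the matrix $B$ with entries $\kappa_j\partial_kr_j$. The principal minors of $B$ of orders one and two are non-negative by Lemma 3.1. Its determinant is zero because $B\mathbf 1=0$. Hence

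$$\det\mathrm D\Phi=\sum_{S\subseteq\{1,2,3\}}\det B_S\geqslant1,$$

where $B_S$ is the principal submatrix on $S$ and the empty set contributes one. Every $v$ is regular, and (2.3) gives uniqueness. Differentiability follows from the Inverse Function Theorem. By Cramer's rule,

$$\frac{\partial\delta_j}{\partial v_j}=\frac{\sum_{S\not\ni j}\det B_S}{\sum_S\det B_S}.$$

For a firm this ratio lies in $(0,1)$, since $B_{jj}>0$. The last claim follows from $p_j=c_j+(v_j-\delta_j)/a$. □

To see that prices need not be strategic complements, note that $\partial_3\mu=(0,-1/\varrho)$. Thus $\partial_3r_1$ has the sign of $-P^1_y-\Delta Q^1_y$. For fixed $\mu$ and $k_1>0$, this is positive when $\Delta$ is small.

## APPENDIX D: PROOFS FOR SECTION 4

Let $G$ be the cdf of $g$. Under Assumption 4.1,

$$s_j(\delta)=E[\sigma_j(\delta+\nu z)],\qquad\sigma_j(\delta)\equiv E\prod_{k\neq j}G(e_j+\delta_j-\delta_k). \tag{D.1}$$

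The functions $\sigma_j$ have bounded continuous derivatives up to order two. Together with (F1) and $g>0$, this verifies Assumption 2.1. A common shift of the errors affects no choice, so we take $E[e_j]=0$.

**Proof of Lemma 4.1:** Let $F(d)=E[G(e_1+d)]$ be the cdf of the difference of two errors. Its density $f$ is positive, symmetric, log-concave and $C^1$. Define

$$B(d)=E[e_1G(e_1+d)],\qquad H=\frac Ff,\qquad K=\frac{F^2+FB'-fB}{f^2}.$$

The function $H$ is non-decreasing by (F1). The function $B$ is bounded, and $B'(d)=E[e_1g(e_1+d)]\to0$ as $|d|\to\infty$ by dominated convergence. Hence $f(d)^2[K(d)-\kappa_3K(-d)]\to1$ as $d\to\infty$. We can therefore fix $d_0$ such that

$$\beta\equiv K(d_0)-\kappa_3K(-d_0)>0 .$$

Put $\Gamma(d)=d+H(d)-\kappa_3H(-d)$ and $\alpha=\Gamma'(d_0)\geqslant1$. We prove the lemma with $\gamma=f(d_0)\beta/\alpha$.

Write $\eta=n^{-3}$ and $Z=\int\psi_n$. We evaluate $\Phi$ at

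$$\delta=(-n\tau,\ d,\ 0),\qquad d=d_0+\zeta/n .$$

All remainders below are uniform for $(\tau,\zeta)$ in compact subsets of $(0,\infty)\times\mathbb R$.

*Step 1: alternative 1.* It is chosen when $\nu>\Omega\equiv\max(\Omega_2,\Omega_3)$, where

$$\Omega_2=\frac{\delta_2-\delta_1+e_2-e_1}{1-\eta},\qquad\Omega_3=\delta_3-\delta_1+e_3-e_1 .$$

The function $\psi_n$ is bounded and has at most two discontinuities, while $\Omega$ has no atoms and $P(\Omega_2=\Omega_3)=0$. We may thus differentiate under the expectation, and obtain

$$Zs_1=E\int_\Omega^\infty\psi_n,\qquad Z\,\partial_1s_1=E\Big[\psi_n(\Omega)\Big(1+\frac{\eta}{1-\eta}1\{\Omega_2>\Omega_3\}\Big)\Big].$$

Outside an event of probability $O(e^{-c\sqrt n})$, all $|e_j|$ are at most $\sqrt n$. In that case $\Omega=n\tau+O(\sqrt n)$, and (4.1) gives $\psi_n(\Omega)=1-n^{-4}V(\tau)+o(n^{-4})$. Also, $\Omega_2>\Omega_3$ is equivalent to $d+e_2-e_3>-\eta\Omega_3$, and $\eta\Omega_3=O(n^{-2})$ in the same case. Therefore

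$$P(\Omega_2>\Omega_3)=F(d_0)+f(d_0)\zeta/n+O(n^{-2}).$$

Combining these estimates gives

$$Zs_1=Z-n\tau+o(n),\qquad Z\,\partial_1s_1=1+\eta F(d_0)+n^{-4}[f(d_0)\zeta-V(\tau)]+o(n^{-4}).$$

Since $Z/n^5\to1$ and $\eta^2=n^{-6}$, taking the ratio yields

$$\Phi_1=Z[1-\eta F(d_0)]+n[V(\tau)-2\tau-f(d_0)\zeta]+o(n). \tag{D.2}$$

*Step 2: alternatives 2 and 3.* For $j=2,3$, the quantities $Zs_j$ and $Z\partial_js_j$ are the integrals of $\sigma_j(\delta+\nu z)$ and $\partial_j\sigma_j(\delta+\nu z)$ against $\psi_n(\nu)\,d\nu$. We claim that replacing $\eta$ by $0$, and $\psi_n$ by $1$ on $[0,\infty)$, changes them by $O(n^{-1})$.

On $[0,2n\tau]$ this holds because $\eta\nu=O(n^{-2})$, $\psi_n=1+O(n^{-4})$ and the integrands are bounded and Lipschitz. For $\nu\geqslant2n\tau$ and $n$ large, the first coordinate of $\delta+\nu z$ exceeds the $j$th by some amount $y\geqslant\nu/3$. By (D.1), both integrands are then at most $C[F(-y)+f(-y)]\leqslant Ce^{-c\nu}$, before and after the replacement. This proves the claim.

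Let $A=n\tau+d$. After the replacement, the two integrals for $j=2$ equal

$$E[(A+e_2-e_1)_+G(e_2+d)]$$

and

$$E[G(e_2+A)G(e_2+d)]+E[(A+e_2-e_1)_+g(e_2+d)] .$$

Dropping the positive parts and replacing $G(e_2+A)$ by one causes exponentially small errors. Hence

$$Zs_2=AF(d)+B(d)+O(n^{-1}),\qquad Z\,\partial_2s_2=Af(d)+F(d)+B'(d)+O(n^{-1}).$$

The same formulas hold for $j=3$, with $(n\tau,-d)$ in place of $(A,d)$. It follows that

$$r_2=H(d)-\frac{K(d)}{n\tau}+O(n^{-2}),\qquad r_3=H(-d)-\frac{K(-d)}{n\tau}+O(n^{-2}). \tag{D.3}$$

*Step 3: the limit map.* By (D.2) and (D.3), locally uniformly in $(\tau,\zeta)$,

$$\begin{pmatrix}n^{-1}\{\Phi_1-\Phi_3-Z[1-\eta F(d_0)]\}\\ n\{\Phi_2-\Phi_3-\Gamma(d_0)\}\end{pmatrix}\longrightarrow\begin{pmatrix}V(\tau)-2\tau-f(d_0)\zeta\\ \alpha\zeta-\beta/\tau\end{pmatrix}.$$

On the curve $\zeta=\beta/(\alpha\tau)$, the second coordinate of the limit is zero and the first equals (4.2). The Jacobian determinant is $\alpha[V'(\tau)-2+\gamma/\tau^2]$, which is non-zero at each of the $N$ given points.

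By (F5), for large $n$ there is a non-empty open set of values of $(\Phi_1-\Phi_3,\Phi_2-\Phi_3)$, each attained at $N$ or more points with $\delta_3=0$. By (A.1), there is then a non-empty open set of $v\in\mathbb R^3$ with at least $N$ equilibria. It contains a regular $v$ by Lemma 2.1(b). □

**Proof of Theorem 4.1:** Fix a non-degenerate compact interval in $(0,\sqrt{\gamma/2})$. On it, $2\tau+\gamma/\tau$ is positive, with negative first derivative and positive second derivative. Let $w$ be a polynomial with $N$ simple zeros in the interior of the interval. For small $\epsilon>0$, the function

$$V(\tau)=2\tau+\gamma/\tau+\epsilon w(\tau)$$

is still positive, decreasing and convex there. Extend it by its tangent lines at the two endpoints, and take the maximum with zero. The result is convex, non-increasing and bounded on $[0,\infty)$. Define

$$\psi_n(\nu)=\exp\Big\{-n^{-4}V\Big(\frac{\min(\nu,\,n^5-\nu)}{n}\Big)\Big\}\quad\text{for }0\leqslant\nu\leqslant n^5,$$

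and $\psi_n=0$ elsewhere. These functions are log-concave and symmetric about $n^5/2$, and they satisfy (4.1). On the chosen interval, (4.2) equals $\epsilon w$. Lemmas 4.1 and 2.1(c) complete the proof. □

**Proof of Theorem 4.2:** *Step 1: one triple.* Let $\mathcal I$ be a non-degenerate interval with at least one finite endpoint. Consider three alternatives, with $\nu$ conditioned to lie in $\mathcal I$. We claim that for some $z$ there are at least three equilibria at a regular $v$.

An invertible affine change of $\nu$ can be absorbed by rescaling $z$ and shifting $v$. We may therefore assume that $\mathcal I$ is closed with finite left endpoint $t_0$, and work with $L(\nu-t_0)$, where

$$L=n^5q(t_0)/\pi,\qquad\pi=\int_{\mathcal I}q .$$

The density of this variable is proportional to

$$\psi_n(y)=\frac{q(t_0+y/L)}{q(t_0)}\,1\{t_0+y/L\in\mathcal I\}.$$

These functions are uniformly bounded and log-concave. They satisfy (4.1) with $V(\tau)=\vartheta\tau$, where $\vartheta=-\pi q'(t_0)/q(t_0)^2$.

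If $q'(t_0)<0$, the tangent bound for $\log q$ gives $\pi\leqslant q(t_0)^2/|q'(t_0)|$. Thus $\vartheta\leqslant1$ in all cases. The function $(\vartheta-2)\tau-\gamma/\tau$ is then strictly concave and tends to $-\infty$ at both ends of $(0,\infty)$. It takes any value below its maximum twice, with non-zero derivative. Lemma 4.1 gives two equilibria at a regular $v$, and (2.3) gives a third.

*Step 2: the blocks.* Divide the alternatives into consecutive blocks, of which $\lfloor J/3\rfloor$ are triples. If $J$ is not a multiple of three, the first block contains the remaining one or two firms. Any outside good is the third member of the last triple. As $J\geqslant4$, there are at least two blocks.

Assign to block $i$ the interval $\mathcal I_i=(i-1,i)$, extending the first interval to $-\infty$ and the last to $+\infty$. Each interval has a finite endpoint. For a block with at least two members and characteristics $\tilde z_j$, let $\Phi^{(i)}$ be the map (2.2) of the market that contains only that block, with $\nu$ conditioned on $\mathcal I_i$.

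For each triple, use Step 1 to choose the $\tilde z_j$ and a regular value of $\Phi^{(i)}$ with at least three preimages. For a pair, put $\tilde z_j=0$ and choose any regular value; it has a preimage by Lemma 2.1(b). For a singleton, put $\tilde z_1=0$.

*Step 3: joining the blocks.* Suppose first that there is no singleton. For $j$ in block $i$ and a large $T$, set

$$z_j=Ti+\tilde z_j,\qquad\delta_j=-Ti(i-1)/2+\tilde\delta_j .$$

The utility of $j$ is $T\Lambda_i(\nu)+\tilde\delta_j+\tilde z_j\nu+e_j$, where $\Lambda_i(\nu)=i\nu-i(i-1)/2$. Since $\Lambda_{i+1}-\Lambda_i=\nu-i$, the function $\Lambda_i$ strictly exceeds all the others on $\mathcal I_i$.

Let $T\to\infty$, with $\tilde\delta$ following any convergent sequence. In (D.1) and in its derivative, the factors that compare different blocks have arguments tending to $\pm\infty$ for almost every $\nu$. There $G$ tends to zero or one, and $g$ tends to zero. Thus $\sigma_j$ and $\partial_j\sigma_j$ converge to their within-block counterparts on $\mathcal I_i$, and to zero almost everywhere else.

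By dominated convergence, $s_j$ and $\partial_js_j$ converge to $P(\nu\in\mathcal I_i)$ times their values in the market of block $i$. This factor cancels in $r_j$. Hence, locally uniformly in $\tilde\delta$,

$$\Phi_j+Ti(i-1)/2\longrightarrow\Phi^{(i)}_j .$$

The limit is a product of maps in separate groups of variables. It takes the chosen value at $3^{\lfloor J/3\rfloor}$ or more points, all with non-singular Jacobians. The theorem follows in this case from (F5).

*Step 4: a singleton.* If the first block consists of firm 1 alone, put $z_1=T$ and $\delta_1=Tt$ with $|t|<1/2$, and treat the other blocks as before. Firm 1 is chosen when

$$\nu<\Theta\equiv\min_{k\geqslant2}\frac{\delta_1+e_1-\delta_k-e_k}{z_k-z_1}.$$

For $k$ in block $i$, the ratio converges to $i/2+t/(i-1)$. This is uniquely smallest at $i=2$, so $\Theta\to1+t$. Dominated convergence gives $s_1\to P(\nu\leqslant1+t)$ and $T\partial_1s_1\to q(1+t)$. Therefore, locally uniformly,

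$$\frac{\Phi_1}{T}\longrightarrow t+\frac{P(\nu\leqslant1+t)}{q(1+t)} .$$

This limit depends only on $t$, and its derivative is at least one by (F1).

The other coordinates converge as in Step 3, except that the left endpoint of $\mathcal I_2$ is now $1+t$. Their limits are jointly $C^1$ in $(t,\tilde\delta)$ by (D.1). At $t=0$ and the points chosen in Step 2, the limit map has a common value. Its Jacobian there is block triangular with non-singular diagonal blocks. Again (F5) applies. □

## APPENDIX E: PROOFS FOR SECTION 5

**Proof of Theorem 5.1:** Multiplying all valuations by a positive constant multiplies equilibrium prices by the same constant. We may thus assume that $\mathcal K\subset(0,t_0)$, where $t_0=1/10$. Take a smooth function $w_0\geqslant0$ with zero set $\mathcal K$, and let $w(t)=(\max\mathcal K-t)w_0(t)$. Then $w$ has zero set $\mathcal K$, and $w(0)>0>w(t_0)$.

Define

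$$\rho(t)=\begin{cases}\frac13\Big[2(1+t)-\sqrt{(1+t)^2+9t^2/4}\Big],&0\leqslant t\leqslant8,\\[4pt] \frac13(1+t/4),&t\geqslant8,\end{cases}$$

and $h(t)=1+t/4-\rho(t)>0$. The function $\rho$ is continuous and increasing, with $\rho(0)=1/3$ and $\rho(8)=1$. Direct calculation gives

$$\rho''<0\text{ on }[0,8),\qquad\rho'(0)=\tfrac13,\qquad\rho'(t_0)>\tfrac4{15},\qquad\rho'=\tfrac1{12}\text{ on }(8,\infty). \tag{E.1}$$

*Step 1: the support.* For a large $M$, let $A$ solve the following linear differential equation on $[0,t_0]$:

$$-A'=W-\frac h3,\qquad W\equiv\frac{A-\frac23h^2}{M+t+w},\qquad A(0)=100M. \tag{E.2}$$

Put $\omega=-A'$. As $M\to\infty$ we have $A=100M+O(1)$ and $A'=O(1)$, so $W=100+O(M^{-1})$. Differentiating $W$ gives $W'=O(M^{-1})$. Then $A''=O(1)$, and differentiating again gives $W''=O(M^{-1})$. Hence $\omega\to100-h/3$ in $C^2[0,t_0]$.

By (E.1), for large $M$ the function $\omega$ is concave and $1/180<\omega'<1/4$. Extend it beyond $t_0$ by its tangent line. Since $\omega(0)\to100-2/9$, for large $M$ we have

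$$\omega\geqslant99\text{ on }[0,\infty),\qquad\omega>100\text{ on }[100,\infty). \tag{E.3}$$

Define $L$ by $\int_0^L\omega=100M$. Then $L\to\infty$ and $L=O(\sqrt M)$, so we may assume that $135<L<M$. The formula $A(t)=\int_t^L\omega$ extends $A$ to $[0,L]$.

Let the valuations be $(\theta_1,\theta_2)=(M+x,y)$, with $(x,y)$ uniform on

$$\mathcal C=\{(x,y):0\leqslant x\leqslant L,\ \ell(x)\leqslant y\leqslant1+x/4\},\qquad\ell(x)=1+x/4-\omega(x).$$

The function $\ell$ is convex, with slope in $(0,1/4)$, and it is negative on $[0,135]$. Thus $\mathcal C$ is convex, and its area is $100M$. We write the prices as $p_1=M+t$ and $p_2=p$, and measure the demands $S_1$ and $S_2$ by area. Both demands are log-concave by (F1). A stationary point with positive profit is therefore the firm's unique best reply.

*Step 2: firm 2's reply when $0\leqslant t\leqslant100$.* Its customers satisfy $y\geqslant p\geqslant0$ and $y\geqslant x-t+p$. They all have $x\leqslant\frac43(1+t)<135$, so the lower boundary $\ell$ does not affect its demand. Computing the areas of triangles gives

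$$S_2=\begin{cases}\frac23(1+t-p)^2-\frac12t^2,&0\leqslant p\leqslant1,\\[2pt] \frac83(1+t/4-p)^2,&1\leqslant p\leqslant1+t/4.\end{cases}$$

The condition $S_2+p\,\partial S_2/\partial p=0$ holds at $p=\rho(t)$. This is therefore the unique best reply.

*Step 3: equilibria with $0\leqslant t\leqslant100$.* Near $p=\rho(t)$, the demand of firm 1 is

$$S_1=A(t)-\tfrac23(1+t/4-p)^2 .$$

At $p=\rho(t)$ it equals $S(t)\equiv A-\frac23h^2$, and $-\partial S_1/\partial t$ equals $W(t)\equiv\omega+h/3$. This agrees with (E.2) on $[0,t_0]$. The derivative of firm 1's profit in its own price, taken from the right at $t=0$, is

$$\Pi(t)\equiv S(t)-(M+t)W(t).$$

On $[0,t_0]$, (E.2) gives $\Pi=wW$. Since $w(0)>0$, the equilibria in this range are exactly the pairs $(M+t,\rho(t))$ with $t\in\mathcal K$.

Now let $t=t_0+u\leqslant100$ with $u\geqslant0$. Because $\omega$ is linear here, (E.1) gives

$$W(t)-W(t_0)=W'(t_0)u+\frac13\int_{t_0}^t[\rho'(t_0)-\rho'(x)]\,dx\geqslant-\frac{Cu}{M}+cu^2\geqslant-\frac{C^2}{4cM^2},$$

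with $c$ and $C$ independent of $M$. Moreover $S$ is decreasing, since $S'=-\omega-\frac43hh'$ for $t\neq8$, where $\omega\geqslant99$, $0<h\leqslant26$ and $h'\geqslant-1/12$. Consequently,

$$\Pi(t)\leqslant w(t_0)W(t_0)+O(M^{-1})<0$$

for large $M$. There is no equilibrium with $t_0\leqslant t\leqslant100$.

*Step 4: the remaining prices.* Fix any $p\geqslant0$. Firm 1 can always earn a positive profit, so $S_1>0$ in any equilibrium. Its customers lie to the right of the curve $x=t+(y-p)_+$. If $S_1>0$ and $t\neq0$, then $W_1\equiv-\partial S_1/\partial t$ is the vertical extent of the part of this curve that lies in $\mathcal C$.

If $t<0$, then $W_1=\frac43(1+t-p)_+\leqslant\frac43$ and $S_1\geqslant100M-\frac23$. Hence $S_1>(M+t)W_1$, and firm 1 gains by raising its price.

If $t>100$, the curve enters $\mathcal C$ through the lower boundary at some $x_0\geqslant t$. Suppose it leaves through the upper boundary. Then $W_1\geqslant\omega(x_0)>100$ by (E.3), whereas $S_1\leqslant100M$. Suppose instead that it leaves through the side $x=L$. Then, as $0<\ell'<1$, the customers of firm 1 lie in a rectangle of height $W_1$ and width $L$, so that $S_1\leqslant LW_1$. In both cases $S_1<(M+t)W_1$, and firm 1 gains by lowering its price.

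The equilibrium set is therefore $\{(M+t,\rho(t)):t\in\mathcal K\}$. The formulas in Steps 2 and 3 show that both demands are positive and differentiable at these points. □

**Proof of Theorem 5.2:** By (A.1) we may take $v_3=\delta_3=0$. For each $y$, the function $\delta_2\mapsto\delta_2+r_2(y,\delta_2,0)$ has derivative at least one. It therefore equals $v_2$ at a unique point $\phi(y)$, and $\phi$ is $C^1$. The equilibrium outcomes are the solutions of

$$\chi(y)=v_1,\qquad\chi(y)\equiv\Phi_1(y,\phi(y),0).$$

Implicit differentiation gives

$$\chi'=\frac{\det\mathrm D\Phi}{1+\partial_2r_2}. \tag{E.4}$$

By Lemma 2.1(b), $\chi$ is proper and onto. Since also $\chi(y)\geqslant y$, it follows that $\chi(y)\to\pm\infty$ as $y\to\pm\infty$.

Under Assumption 3.1, Theorem 3.1 and (E.4) give $\chi'>0$. Then $m(x,u)=\chi^{-1}(b'x+F_\xi^{-1}(u))$, which proves (a).

In case (b), (2.3) and (E.4) show that $\chi'<0$ somewhere. We can thus choose $y_1<y_2$ and $\epsilon>0$ such that

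$$\min_{|y-y_1|\leqslant\epsilon}\chi(y)>\max_{|y-y_2|\leqslant\epsilon}\chi(y). \tag{E.5}$$

Fix $x$, and regard $m$ and $\hat m$ as functions of $v_1=b'x+F_\xi^{-1}(u)$, which ranges over $\mathbb R$. Since $\chi(m(v_1))=v_1$, we have $m(v_1)\to\pm\infty$ as $v_1\to\pm\infty$.

Suppose that $\sup|\hat m-m|<\epsilon$. Then $\hat m$ has the same limits, and by continuity there are $v'<v''$ with $\hat m(v')=y_1$ and $\hat m(v'')=y_2$. But (E.5) then gives $v'=\chi(m(v'))>\chi(m(v''))=v''$, a contradiction. □
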